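# A Short Proof That Active Object Localization Is Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreopoulos and Tsotsos (2013) showed that the positions of an object in a 3D scene are efficiently learnable in spite of occlusion and noise. We give a short proof of their theorem that uses only Chebyshev's inequality and the union bound. As in their model, label noise is independent and has rate below 1/2, every present feature is visible from a minimum fraction of the viewpoints, and independently trained detectors are available, each with error probability below 1/2 on any given scene. Our algorithm recovers the features of each cell by repeated observation and then takes a majority vote of the detectors. With the prescribed confidence it finds the positions exactly, and it runs in polynomial time under the polynomial bounds of the original theorem. Under those same bounds, we show that passive sampling is also sufficient.

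**Keywords** Object localization · Active vision · PAC-learning · Classification noise · Majority vote

## 1 Introduction

A vision system has to determine both which objects surround it and where they lie (Marr 1982). Three of the tasks involved concern us here:

- *Detection*: decide whether a given region contains a given object.
- *Localization*: find every position in the scene occupied by that object.
- *Recognition*: localize and name each object from a given list.

A passive system must solve these tasks from whatever data it receives, while an active system chooses its observations (Bajcsy 1985; Aloimonos et al. 1988). Ben-David and Lindenbaum (1998) studied localization within the PAC framework of Valiant (1984), and Andreopoulos and Tsotsos (2009) examined the complexity of choosing viewpoints. Andreopoulos and Tsotsos (2013), henceforth AT, then combined occlusion, feature noise and fallible detectors in one model. Their main result, Theorem 3, states that localization is efficiently learnable in this model.

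The proof in AT, which is the only one we know, has several layers. It learns an approximate visibility map of each cell, and uses the map to learn an approximate feature representation. It applies detectors to these representations in order to simulate a noisy oracle for a conjunction. Finally, it learns the conjunction by the methods of Angluin and Laird (1988) and Kearns (1993), which involve estimating significant and harmful literals and searching over the unknown noise rate.

We replace all of these layers by two averages. The ideas we use are classical. Repeating a query to remove independent noise appears in Sakakibara (1991). The reliability of a majority is the jury theorem of Condorcet (1785), and its proof by Chebyshev's inequality is standard (Ladha 1992; Shteingart et al. 2020). The cell-by-cell organization comes from AT, whose Appendix B also mentions in passing a brute-force alternative under an extra restriction on the viewpoints. Our contribution is to show that these elementary ideas prove the whole theorem.

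Section 2 outlines the argument. Section 3 states the model and the theorem. Section 4 examines the assumption on the detectors, Sect. 5 discusses some consequences, and Sect. 6 concludes. Appendix A contains the complete proof, which depends only on the definitions of Sect. 3. Appendix B treats passive sampling.

## 2 Overview

Why is there no need for approximation? The efficiency claim of AT assumes that each cell has polynomially many candidate features, so we can afford to test every one. There may be exponentially many viewpoints, but a feature that is present is visible from a noticeable fraction of them. Random viewpoints therefore reveal it, and no visibility map is required.

Score an observation as $+1$ for "present", $-1$ for "absent" and $0$ for "occluded". The mean score of a present feature is bounded away from zero, and the mean score of an absent feature is at most zero. A threshold thus recovers all the features exactly. The detectors then receive correct inputs, and their majority decides each cell. Once every cell is decided, the target conjunction is known.

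## 3 Problem Formalization

We restate the parts of the model that we use. Assumptions 1–4 below are contained in Assumptions 1–7 of AT.

### 3.1 Representing the Object Positions

The *target map* has cells $j=1,\dots,|T|$. The boolean variable $b_j$ refers to the presence of an object's centroid in cell $j$. The *target concept* is $c=\ell_1\wedge\dots\wedge\ell_{|T|}$, where $\ell_j=b_j$ if an instance of the object is centred in cell $j$, and $\ell_j=\neg b_j$ otherwise.

A conjunction $h$ extends to a *partial concept* $\bar h$ on $\{0,1,\alpha\}^{|T|}$, which ignores the literals whose coordinate is $\alpha$. For a distribution $\mathcal D$ on this set, let
$$\mathrm{error}(\mathcal D,\bar h,\bar c)=P_{x\in\mathcal D}[\bar h(x)\ne\bar c(x)].$$

### 3.2 Sensing Features and Occlusions

Let $F=\mathcal G_{n_1}\times\mathcal P_{n_2}\times\mathcal S_{n_3}$ be the set of features in the search space of one cell. A feature consists of a basis feature, a local position and a scale. Put $N=|F|$. Let $V$ be the set of viewpoints, each encoded by $n_4$ bits.

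**Definition 1** (Feature Space) A feature space is a pair of functions $\mu_\alpha:F\times V\to\{0,1\}$ and $\mu:F\to\{0,1\}$. Feature $f$ is *visible* from $v$ if $\mu_\alpha(f,v)=1$, and *present* if $\mu(f)=1$. We call $\mu$ the *feature table*.

**Assumption 1** (Scene Assumption) In every target scene, the search space of each cell $j$ carries a feature space $(\mu^j_\alpha,\mu^j)$ from a fixed set $\mathcal M$. In each member of $\mathcal M$, every present feature is visible from at least a fraction $\epsilon_0>0$ of the viewpoints.

Like the algorithm of AT, ours uses $\epsilon_0$. Any positive lower bound can take its place.

**Assumption 2** (Feature Detection Oracle Assumption) Sampling is *purposive*: we may choose a cell $j$ and a distribution on $F\times V$. The oracle draws $(f,v)$ from this distribution and returns it with a label. If $f$ is not visible from $v$, the label is $\alpha$. Otherwise it is $\mu^j(f)$, flipped with an unknown probability $\eta$. Distinct calls are independent.

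### 3.3 Representing and Detecting Objects

In AT an object is a union of $k$ templates, which may be translated within a cell and are matched up to tolerances $\epsilon(t_1),\dots,\epsilon(t_k)$. We need only the consequence that the feature table determines whether an instance is centred in the cell. Write $y(\mu)\in\{0,1\}$ for this truth value, so that $\ell_j=b_j$ iff $y(\mu^j)=1$. The function $y$ is not given to the algorithm.

**Assumption 3** (Feature Binding Assumption) There is a polynomial-time algorithm $\Lambda_{\rm fb}$ which, given examples $\langle f,\mu(f)\rangle$ from a member of $\mathcal M$, returns an $l$-bit representation consistent with them.

Let $E(\mu)$ be the output of $\Lambda_{\rm fb}$ on all $N$ examples. This string represents $\mu$ exactly. Section 5.1 covers other choices of $E$, including representations built from random samples.

**Assumption 4** (Object Detection Assumption) We have polynomially evaluable detectors $d_1,\dots,d_m:\{0,1\}^l\to\{0,1\}$, which are random through their training. For $i\ne i'$ and any fixed strings $\sigma,\sigma'$, the values $d_i(\sigma)$ and $d_{i'}(\sigma')$ are independent. For every target scene, cell $j$ and detector $i$,
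$$P\big[d_i(E(\mu^j))\ne y(\mu^j)\big]\le\eta_2. \tag{1}$$

Inequality (1) is the requirement, in Assumption 7 of AT, that the error be at most $\eta_2$ "on any target scene". We return to it in Sect. 4. Both here and in AT the algorithm has to run the detectors, so in statements about running time their descriptions are understood to have polynomial length.

### 3.4 The Object Localization Problem

**Theorem 1** (Exact Object Localization) *Let Assumptions 1–4 hold with $\eta,\eta_2\le\eta_0<\frac12$. Let $0<\delta<\frac12$, and put*
$$\gamma=1-2\eta_0,\qquad q=\left\lceil\frac{8|T|N}{\delta\gamma^2\epsilon_0^2}\right\rceil,\qquad m=\left\lceil\frac{2|T|}{\delta\gamma^2}\right\rceil .$$
*There is an algorithm that uses $m$ detectors and $|T|Nq$ oracle calls and that, on every target scene, outputs $h=c$ with probability at least $1-\delta$. Its running time is polynomial in $|T|$, $N$, $l$, $n_4$, $1/\delta$, $1/\gamma$ and $1/\epsilon_0$.*

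*Proof* See Appendix A. □

This gives Theorem 3 of AT, which we now state. In it, $c_{\rm cam}$ is their camouflage parameter.

**Corollary 1** (Efficient Learnability of Localization) *Let Assumptions 1–7 of AT hold, with oracle noise rate $\eta'/s$. Suppose that $\eta'\le\eta_1$ and $|T|(\eta_1+\eta_2)\le\eta_0<\frac12$. Let $0<\epsilon,\delta<\frac12$, and let $\mathcal D$ be any distribution on $\{0,1,\alpha\}^{|T|}$.*

*(a) There are an $s\ge1$ and an algorithm that, on a random target scene, outputs a conjunction $h$ satisfying $\mathrm{error}(\mathcal D,\bar h,\bar c)\le\epsilon$ with confidence at least $1-\delta$. The number of detectors is polynomial in $|T|$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta_0)$.*

*(b) Suppose also that*
$$\tfrac1{\epsilon_0},\ \tfrac1{1-2\eta_0},\ k,\ \tfrac1{c_{\rm cam}},\ |\mathcal G_{n_1}|,\ |\mathcal P_{n_2}|,\ |\mathcal S_{n_3}|,\ \tfrac1{\epsilon(t_1)},\dots,\tfrac1{\epsilon(t_k)},\ l$$
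*are polynomially bounded in $|T|$, $1/\epsilon$, $1/\delta$ and $n_4$. Then there is a polynomial $s_0$ in these four quantities such that, for all $s\ge s_0$, such an $h$ is computed in polynomial time.*

*Proof* For every $s\ge1$ we have $\eta'/s\le\eta_0$ and $\eta_2\le\eta_0$. Theorem 1 therefore applies to each scene, and hence to a random scene. If $h=c$, the error is zero under every $\mathcal D$. In (b), the product $N=|\mathcal G_{n_1}||\mathcal P_{n_2}||\mathcal S_{n_3}|$ is polynomially bounded, so $s_0=1$ suffices. □

## 4 On Learning the Object Detectors

The proof of Theorem 1 does not depend on this section. AT postulate the detectors' accuracy in their Assumption 7, and later motivate it by training on random scenes. Since training controls the average error rather than the error on each scene, we explain how the two are related.

In their setting, training tables are drawn from a distribution $\mathcal Q$. For every $j$ and $\mu$, a random target scene satisfies $P[\mu^j=\mu]\le r\,\mathcal Q(\mu)$, where $r$ is polynomially bounded. A learning algorithm returns a detector consistent with its examples, described by at most $g$ bits. If we may choose the size of the training set, then (1) can be dropped.

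**Proposition 1** (One Trained Detector Suffices) *Let Assumptions 1–3 hold in this setting, with $\eta\le\eta_0<\frac12$. Put $\beta=\delta/(4r|T|)$. Train one detector on $w=\lceil\beta^{-1}\ln(2^{g+3}/\delta)\rceil$ independent examples $\langle E(\mu),y(\mu)\rangle$, with $\mu$ drawn from $\mathcal Q$. Then, on a random target scene, the algorithm of Appendix A with $m=1$ outputs $c$ with probability at least $1-\delta$.*

*Proof* We use the counting argument of Blumer et al. (1987). A detector whose error under $\mathcal Q$ exceeds $\beta$ is consistent with the examples with probability at most $e^{-\beta w}$. There are fewer than $2^{g+1}$ detectors, so the probability that such a detector is returned is at most $\delta/4$. A detector with error at most $\beta$ misclassifies some $E(\mu^j)$ with probability at most $|T|r\beta=\delta/4$. By Sect. A.2, the tables are recovered except with probability $\delta/2$. □

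On the other hand, if the detectors are simply supplied, then (1) cannot be weakened to an average error of at most $\eta_2$. This holds for any algorithm that, like the one in AT, is given neither the template's feature values nor the training distribution.

To see this, take one cell, no occlusion and no noise. Let all features be absent except possibly two at the cell's centre, so that a table is a pair of bits. Consider two worlds, in each of which the training and scene distributions coincide:

| World | Object present iff the table is | $\mathcal Q(00)$ | $\mathcal Q(11)$ | $\mathcal Q(10)$ |
|---|---|---|---|---|
| A | $10$ | $1/2$ | $1/4$ | $1/4$ |
| B | $01$ | $1/4$ | $1/2$ | $1/4$ |

Train each detector on one example. On $\langle11,0\rangle$ or $\langle10,1\rangle$, the learner returns the detector that accepts only $10$. On $\langle00,0\rangle$ or $\langle10,0\rangle$, it returns the detector that accepts nothing. This learner is consistent. In both worlds, the detectors are independent, take each of the two values with probability $1/2$, and have average error at most $1/4$.

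On the scene $10$, the algorithm's inputs have the same distribution in both worlds, but the targets are $b_1$ and $\neg b_1$. If $\mathcal D$ is uniform on $\{0,1\}$, no hypothesis has error below $1/2$ for both targets. In one of the worlds the algorithm therefore fails with probability at least $1/8$, however large $m$ is.

## 5 Discussion

Theorem 1 gives somewhat more than AT state. The output is exact, the noise need not be reduced by a factor $s$, and the condition $|T|(\eta_1+\eta_2)\le\eta_0$ is relaxed to $\eta,\eta_2\le\eta_0$. We make no use of VC-dimensions, the visibility algorithm or the camouflage margin.

Their recognition theorem (Theorem 6 of AT) also follows. Given $K$ objects, each with its own detectors, apply Theorem 1 to each with $\delta/K$ in place of $\delta$, and conjoin the outputs.

### 5.1 Other Scene Representations

AT present their detectors with a representation built from a random sample of features. More generally, let $E$ be any efficient randomized procedure that reads at most $Q$ entries of $\mu$. Suppose that (1) holds for this $E$, with the probability taken also over its coins.

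Run $E$ with fresh coins for each cell and each detector. Answer every read by the test in Step 1 of Appendix A, with $mQ$ replacing $N$ in the definition of $q$. Compare this with the ideal run, which has the same coins and reads the true entries. The ideal run makes at most $|T|mQ$ reads, so by Sect. A.2 the two runs agree except with probability $\delta/2$. In the ideal run, the votes on a cell are pairwise independent by Assumption 4 and the independence of the coins. Section A.3 then applies, and again $h=c$ with probability at least $1-\delta$.

The running time now depends on $N$ only through the length of a feature's encoding. Thus no polynomial bound on $N$ is needed when $Q$ is polynomial, a possibility that AT note for scenes without occlusion.

### 5.2 The Dependence on the Confidence

For the average $\bar X$ of $n$ mutually independent variables in $[-1,1]$, Hoeffding (1963) gives $P[|\bar X-\mathbb E\bar X|\ge t]\le2e^{-nt^2/2}$. If the detectors are mutually independent, we may use this in place of Lemma 1. The same proof then works with
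$$q=\left\lceil\frac{8}{\gamma^2\epsilon_0^2}\ln\frac{4|T|N}{\delta}\right\rceil,\qquad m=\left\lceil\frac2{\gamma^2}\ln\frac{4|T|}{\delta}\right\rceil .$$

## 6 Conclusions

In the model of AT, localization reduces to two estimates of a mean, one over viewpoints and one over detectors. The first recovers the features of each cell, and the second decides whether the object is centred there. Under the assumptions of their theorem, these two steps identify the target concept exactly with the prescribed confidence.

## Appendix A: Proof of Theorem 1 by Repeated Observation and Voting

### A.1 Overview

The algorithm performs two steps for each cell $j$.

1. For each $f\in F$, call the oracle $q$ times with the uniform distribution on $\{f\}\times V$. Give the labels $1,0,\alpha$ the scores $+1,-1,0$ respectively. Set $\hat\mu^j(f)=1$ if the average score exceeds $\gamma\epsilon_0/2$, and $\hat\mu^j(f)=0$ otherwise.
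2. Apply the $m$ detectors to $E(\hat\mu^j)$. Choose the literal $b_j$ if more than half of them return 1, and $\neg b_j$ otherwise.

The output $h$ is the conjunction of the chosen literals.

The algorithm makes $|T|Nq$ oracle calls, $|T|$ calls to $\Lambda_{\rm fb}$ and $|T|m$ detector evaluations, which gives the stated running time. In case some $\hat\mu^j$ is not a valid table, we stop $\Lambda_{\rm fb}$ at its time bound and use an arbitrary string if it has not returned one.

For the analysis, fix a target scene. We apply the following form of Chebyshev's inequality twice.

**Lemma 1** *If $\bar X$ is the average of $n$ pairwise independent random variables in $[-1,1]$, then $P[|\bar X-\mathbb E\bar X|\ge t]\le1/(nt^2)$ for all $t>0$.*

*Proof* The variances add, and each is at most 1. Hence $\mathrm{Var}\,\bar X\le1/n$. □

### A.2 Recovering the Feature Tables

Fix $j$ and $f$, and let $a$ be the fraction of viewpoints from which $f$ is visible in cell $j$. The $q$ scores are independent.

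- If $f$ is present, then $a\ge\epsilon_0$, and their mean is $a(1-2\eta)\ge\gamma\epsilon_0$.
- If $f$ is absent, their mean is $-a(1-2\eta)\le0$.

In either case, a wrong decision requires the average score to deviate from its mean by at least $\gamma\epsilon_0/2$. By Lemma 1,
$$P[\hat\mu^j(f)\ne\mu^j(f)]\le\frac4{q\gamma^2\epsilon_0^2}\le\frac{\delta}{2|T|N}.$$
Summing over $j$ and $f$, we have $\hat\mu^j=\mu^j$ for all $j$, except with probability $\delta/2$.

### A.3 Voting on the Cells

Fix $j$ and consider the string $E(\mu^j)$, which is determined by the scene. Put $X_i=1$ if $d_i(E(\mu^j))=y(\mu^j)$, and $X_i=-1$ otherwise. By Assumption 4, the $X_i$ are pairwise independent and $\mathbb EX_i\ge1-2\eta_2\ge\gamma$. By Lemma 1,
$$P[\bar X\le0]\le\frac1{m\gamma^2}\le\frac\delta{2|T|}.$$
Summing over $j$, a strict majority of the detectors is correct on every $E(\mu^j)$, except with probability $\delta/2$.

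With probability at least $1-\delta$, this event and the event of Sect. A.2 both occur. Step 2 then receives the strings $E(\mu^j)$ and chooses every literal correctly, so $h=c$. □

## Appendix B: The Effect of Passive Sampling on the Algorithm

Under a *passive* strategy, each oracle call draws the cell, the feature and the viewpoint uniformly and independently. The returned example gives the feature's position in both local and global coordinates, and so identifies the cell.

**Proposition 2** (Localization Under Passive Sampling) *Theorem 1 remains true under passive sampling, with a total of $q'=\lceil8(|T|N)^3/(\delta\gamma^2\epsilon_0^2)\rceil$ oracle calls. In particular, so does Corollary 1, including its efficiency claim under the polynomial bounds stated there.*

*Proof* Use the same $q'$ calls for all pairs $(j,f)$. When testing $(j,f)$, give the score 0 to every call that lands on a different pair. This divides the mean score by $|T|N$. Step 1 and Sect. A.2 therefore apply with $\epsilon_0/(|T|N)$ in place of $\epsilon_0$, which turns $q$ into $q'$. The union bound needs no independence between pairs, and Sect. A.3 is unchanged. □

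Theorem 4 of AT asserts that localization need not be efficiently learnable under passive sampling. Their argument analyzes particular learning strategies and does not give a lower bound for all algorithms. Proposition 2 shows that the assertion cannot hold if all the assumptions and polynomial bounds of their Theorem 3 are kept. We make no claim about passive sampling when $N$ is superpolynomial.

## References

Aloimonos, J., Weiss, I., & Bandyopadhyay, A. (1988). Active vision. *International Journal of Computer Vision*, 1, 333–356.

Andreopoulos, A., & Tsotsos, J. K. (2009). A theory of active object localization. In *Proc. IEEE International Conference on Computer Vision*.

Andreopoulos, A., & Tsotsos, J. K. (2013). A computational learning theory of active object recognition under uncertainty. *International Journal of Computer Vision*, 101, 95–142.

Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning*, 2, 343–370.

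Bajcsy, R. (1985). Active perception vs. passive perception. In *Proc. IEEE Workshop on Computer Vision: Representation and Control*.

Ben-David, S., & Lindenbaum, M. (1998). Localization vs. identification of semi-algebraic sets. *Machine Learning*, 32, 207–224.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24, 377–380.

Condorcet, Marquis de (1785). *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris: Imprimerie Royale.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kearns, M. (1993). Efficient noise-tolerant learning from statistical queries. In *Proc. 25th ACM Symposium on Theory of Computing*.

Ladha, K. K. (1992). The Condorcet jury theorem, free speech, and correlated votes. *American Journal of Political Science*, 36, 617–634.

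Marr, D. (1982). *Vision*. San Francisco: Freeman.

Sakakibara, Y. (1991). On learning from queries and counterexamples in the presence of noise. *Information Processing Letters*, 37, 279–284.

Shteingart, H., Marom, E., Itkin, I., Shabat, G., Kolomenkin, M., Salhov, M., & Katzir, L. (2020). Majority voting and the Condorcet's jury theorem. arXiv:2002.03153.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, 27, 1134–1142.
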